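# Absence of a gap in the ground-state overlaps of the state-dependent synapses neural network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of the overlaps with the non-condensed patterns is studied rigorously in the ground states of the neural network with state-dependent synapses. The replica-symmetric theory predicts that this distribution has a gap around the threshold. It is proved that there is no gap, for any positive load, any positive threshold and any constraint on the condensed overlap. For retrieval states at small load, and for small thresholds at a given load, the limiting distribution has a density that is locally bounded above and below by multiples of the Gaussian density. In these two cases a pseudogap is therefore excluded as well. At small load the retrieval distribution is shown to be non-Gaussian, although on bounded intervals its relative deviation from the Gaussian is exponentially small in the inverse load.

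## 1. Introduction

The storage capacity of the Hopfield model [1, 2] is limited by the many patterns whose overlap $m^\mu$ with the state of the network is of order $N^{-1/2}$. In the state-dependent synapses (SDS) model of Zertuche, López and Waelbroeck [3], a pattern enters the Hebb rule only when $\sqrt N|m^\mu|$ exceeds a threshold $\eta$. The behaviour of this model thus depends on the distribution of the rescaled overlaps $x_\mu=\sqrt N m^\mu$ near $\pm\eta$.

Two forms of this distribution have been proposed. In [3] it is assumed to be Gaussian. Bollé, Shim and Van Mol [4] argued that this assumption is inconsistent. They derived another distribution from a Maxwell construction and showed that it reproduces the replica-symmetric (RS) theory. At zero temperature their distribution, eq. (23) of [4], gives no weight to the region

$$\sqrt{1-c}\;\eta<|x|<\frac{\eta}{\sqrt{1-c}},\qquad c=\lim_{\beta\to\infty}\beta(1-q)>0, \tag{1}$$

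where $q$ is the Edwards–Anderson parameter. They also found a negative RS entropy, and a small change in the capacity after one step of replica-symmetry breaking (RSB).

This paper addresses two questions. The first is whether the gap (1) is present in the true ground states. We prove that it is absent for all positive loads and thresholds, by bounding the weight of every interval from below. The second is how much of the depletion at the threshold survives. The local fields of the Sherrington–Kirkpatrick (SK) model [5, 6] suggest a pseudogap, that is, a density vanishing at $\pm\eta$. We show instead that the density is positive there, both for retrieval states at small load and for small thresholds at a given load. For retrieval states at small load we also prove the assertion of [4] that the distribution is not Gaussian.

We know of no earlier rigorous result on this distribution. The free energy at $\eta=0$ has recently been determined [7], and free energies of perceptron-type models are studied in [8]. For the SK model at zero temperature, infinite RSB and properties of the support of the order parameter have been derived from the Parisi variational principle [9, 10]. Our argument needs no formula for the free energy. It uses the Ghirlanda–Guerra identities and ultrametricity [11], and the description of cavity fields by a branching diffusion [12–14]. The main new step is an entropy inequality that holds at every level of the hierarchy and is sensitive to the kink of the energy at the threshold. Its proof uses many replicas with equal mutual overlaps, a device due to Subag [15] (see also [16]).

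Section 2 defines the model and states the theorems. Section 3 develops the cavity approach and the entropy inequality. In section 4 the theorems are proved and compared with the replica approach. Section 5 contains some concluding remarks.

## 2. The SDS-model

The network has $N$ neurons $\sigma_i=\pm1$ and stores $p$ patterns, with $p/N\to\alpha\in(0,\infty)$. The entries $\xi_i^\mu=\pm1$ are independent and uniform. For $\eta>0$, the energy function of [3, 4] reads

$$H(\sigma)=-\sum_{\mu=1}^pF(x_\mu(\sigma)),\qquad F(x)=\tfrac12(x^2-\eta^2)_+,\qquad x_\mu=\sqrt N\,m^\mu=\frac1{\sqrt N}\sum_{i=1}^N\xi_i^\mu\sigma_i . \tag{2}$$

Pattern 1 is the condensed pattern. A *constraint* is a non-empty set $\mathcal C=\{\sigma:m^1(\sigma)\in\mathcal S_N\}$, where the sets $\mathcal S_N\subset[-1,1]$ are deterministic. Examples are the whole configuration space, a ball around $\xi^1$, and a prescribed value of $m^1$.

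Fix any non-negative sequence $e_N=o(N)$. A *near-ground state* is a configuration $\sigma\in\mathcal C$ with $H(\sigma)\le\min_{\mathcal C}H+e_N$. Exact ground states are included. We study the distribution

$$\rho_\sigma=\frac1{p-1}\sum_{\mu=2}^p\delta_{x_\mu(\sigma)} .$$

We write $\mathcal N$ for the standard Gaussian measure and put $\Lambda(u)=\ln(e/u)$. Intervals $I$ have positive length $|I|$ and do not depend on $N$. "With high probability" means with probability tending to one as $N\to\infty$.

**Theorem 1.** *Let $\alpha,\eta,L>0$. There is a constant $C=C(\alpha,\eta,L)$ with the following property. For every constraint and every interval $I\subset[-L,L]$ with $|I|\le1/2$, with high probability all near-ground states satisfy*

$$\rho_\sigma(I)\ge\exp\left(-C\ln^2|I|\right).$$

**Theorem 2.** *Let $I\subset[-L,L]$ be an interval.*

*(a) For every $\eta>0$ there is $c_\eta>0$ with the following property. Suppose that $\mathcal C\subset\{m^1\ge1-2\delta\}$ for some $\delta>0$, and that both $\delta$ and $\varepsilon=\delta^{1/4}\sqrt{\Lambda(\delta)/\alpha}$ are at most $c_\eta$. Then with high probability all near-ground states satisfy*

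$$e^{-C\varepsilon}\le\frac{\rho_\sigma(I)}{\mathcal N(I)}\le e^{C\varepsilon},\qquad C=C(\eta,L). \tag{3}$$

*(b) For every $\alpha>0$ there is $\eta_0(\alpha)>0$ such that, for $0<\eta\le\eta_0(\alpha)$ and every constraint, with high probability all near-ground states satisfy*

$$C^{-1}\le\frac{\rho_\sigma(I)}{\mathcal N(I)}\le C,\qquad C=C(\alpha,\eta,L).$$

The constants do not depend on $I$. Theorem 2 therefore bounds the density of any limiting distribution, also at $\pm\eta$. The next theorem specializes to retrieval states.

**Theorem 3.** *There are absolute constants $d_0,a>0$, and for every $\eta>0$ a number $\alpha_0(\eta)>0$, such that the following holds for $\alpha\le\alpha_0(\eta)$ and $\mathcal C=\{m^1\ge1-2d_0\}$.*

*(a) With high probability all near-ground states have $m^1\ge1-2e^{-a/\alpha}$, and the ground states are local minima of $H$ on $\{\pm1\}^N$. The estimate (3) holds with $\delta=e^{-a/\alpha}$.*

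*(b) There are $K,\theta>0$, depending on $\alpha$ and $\eta$, such that with high probability all near-ground states satisfy*

$$\int\min(F,K)\,d\rho_\sigma\ge\int\min(F,K)\,d\mathcal N+\theta .$$

## 3. A cavity approach

After a gauge transformation we may assume that $\xi^1=(1,\dots,1)$, so that $\mathcal C$ is deterministic. The overlap of two replicas is $R_{jl}=N^{-1}\sigma^j\cdot\sigma^l$. The letter $C$ denotes constants whose value may change from line to line.

### 3.1. Reduction to positive temperature

Split $\{2,\dots,p\}$ into two sets $P_1,P_2$ whose sizes differ by at most one. The first half will be used to control the order parameter and the second to measure the overlaps. Fix a smooth, compactly supported function $\phi$, and $\tau_0>0$ with $\tau_0\sup|\phi'|\le\eta$. For $|\tau|\le\tau_0$ put

$$\Phi_\tau=-H+\tau\sum_{\mu\in P_2}\phi(x_\mu),\qquad Z_\tau=\sum_{\sigma\in\mathcal C}\exp\Big(\beta\Phi_\tau(\sigma)+N^{1/3}\sum_{k\ge1}2^{-k}y_kU_k(\sigma)\Big). \tag{4}$$

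Here the $U_k$ are independent centred Gaussian fields with covariance $R_{12}^k$, and $y_k\in[1,2]$. We write $\langle\cdot\rangle$ for the Gibbs average. Fix $\nu_1\in P_1$ and $\nu_2\in P_2$. The two *cavity systems* are obtained by deleting pattern $\nu_1$ or pattern $\nu_2$ from $\Phi_\tau$.

Let $\Xi$ be the matrix of the non-condensed patterns. Its operator norm satisfies

$$\sum_{\mu\ge2}x_\mu(\sigma)^2\le\|\Xi\|^2,\qquad \mathbb E\|\Xi\|^2\le C(N+p).$$

By exchangeability within each half, $\mathbb E\langle x_{\nu_j}^2\rangle\le C(\alpha)$.

Flipping one entry $\xi_i^\mu$ lowers $\ln Z_\tau$ by at most $C\beta N^{-1/2}\langle1+|x_\mu|\rangle$, by Jensen's inequality. The squares of these bounds sum to at most $C\beta^2(p+\|\Xi\|^2)$. The Efron–Stein inequality and Gaussian concentration thus give $\mathrm{Var}\ln Z_\tau=O(N)$, uniformly for $y_k\in[0,3]$. The same bound holds for the cavity systems and for $\max_{\mathcal C}\Phi_\tau$.

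The fluctuations are therefore $o(N^{2/3})$, which is the hypothesis of [11, Theorem 3.2]. That theorem states that the error in each Ghirlanda–Guerra identity tends to zero on average over independent uniform $y_k\in[1,2]$. Its proof is unaffected by the restriction to $\mathcal C$. In the limit the identities say that, given $(R_{jl})_{j,l\le n}$,

$$R_{1,n+1}\ \text{ has the law }\ \frac1n\Big(\zeta+\sum_{l=2}^n\delta_{R_{1l}}\Big), \tag{5}$$

where $\zeta$ is the law of $R_{12}$. We call a subsequence of $N$, together with deterministic parameters $y(N)$, *regular* if the overlap arrays of both cavity systems converge in law to arrays satisfying (5).

**Lemma 1.** *Suppose that for all $\beta>0$, all $|\tau|\le\tau_0$ and all regular sequences, the limit points of $\mathbb E\langle\phi(x_{\nu_2})\rangle$ lie in a fixed interval $[a_-,a_+]$. Then for every $\epsilon>0$, with high probability all near-ground states satisfy $a_--\epsilon\le\int\phi\,d\rho_\sigma\le a_++\epsilon$.*

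*Proof.* The limit points of the $y$-average of $\mathbb E\langle\phi(x_{\nu_2})\rangle$ also lie in $[a_-,a_+]$. Otherwise, since $\phi$ is bounded, Markov's inequality and a diagonal argument would produce a regular sequence violating the hypothesis.

Put $\mathcal M_\tau=\max_{\mathcal C}\Phi_\tau$. We have

$$\partial_\tau\,\beta^{-1}\mathbb E\ln Z_\tau=|P_2|\,\mathbb E\langle\phi(x_{\nu_2})\rangle,\qquad |\beta^{-1}\mathbb E\ln Z_\tau-\mathbb E\mathcal M_\tau|\le\beta^{-1}N\ln2+o(N).$$

Average over $y$, integrate over $\tau$, and let $N\to\infty$ and then $\beta\to\infty$. By concentration, both quotients $(\mathcal M_{\pm\tau_0}-\mathcal M_0)/(\pm\tau_0|P_2|)$ lie within $\epsilon/2$ of $[a_-,a_+]$ with high probability. Every near-ground state satisfies

$$\mathcal M_0-\mathcal M_{-\tau_0}-e_N\le\tau_0\sum_{\mu\in P_2}\phi(x_\mu(\sigma))\le\mathcal M_{\tau_0}-\mathcal M_0+e_N .$$

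Exchanging the roles of the two halves and adding the estimates proves the lemma. ∎

From now on $\beta$, $\tau$ and a regular sequence are fixed. The final bounds will not depend on them.

### 3.2. The overlap with one pattern

An overlap array satisfying (5) is non-negative and ultrametric. Its law is determined by $\zeta$ and depends continuously on it. If $\zeta$ is finitely supported, the array is that of a Ruelle cascade [11, Chapter 2]. Put

$$\gamma(t)=\beta\,\zeta([0,t]),\qquad\chi(t)=\int_t^1\gamma(s)\,ds .$$

Since $\gamma$ is non-decreasing, $(1-t)\gamma(t)\le\chi(t)$. In the RS theory, $\chi(q)=\beta(1-q)$.

Let $f$ be smooth and bounded below, with bounded derivatives of every positive order. The Parisi equation and its diffusion are

$$\Psi_t+\tfrac12\left(\Psi_{xx}+\gamma\Psi_x^2\right)=0,\quad\Psi(1,\cdot)=f,\qquad dX_t=\gamma(t)\Psi_x(t,X_t)\,dt+dB_t,\quad X_0=0, \tag{6}$$

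where $B$ is a Brownian motion. The solution has bounded $x$-derivatives of every positive order. Itô's formula gives the control representation

$$\Psi(t,x)=\sup_v\,\mathbb E\Big[f\Big(x+B_1-B_t+\int_t^1\gamma v\,ds\Big)-\frac12\int_t^1\gamma v^2\,ds\Big], \tag{7}$$

the supremum being over square-integrable adapted processes. For $M_t=\Psi_x(t,X_t)$ and $S_t=\Psi_{xx}(t,X_t)$ it also gives

$$dM_t=S_t\,dB_t,\qquad dS_t=-\gamma S_t^2\,dt+\Psi_{xxx}\,dB_t . \tag{8}$$

These facts are standard; see [17, 18], where $f=\ln\cosh$. By (7), $\Psi(t,\cdot)$ is convex whenever $f$ is convex.

For an ultrametric $n\times n$ array $R$, take $n$ copies of $X$ such that the Brownian motions of copies $j$ and $l$ agree until time $R_{jl}$ and have independent increments afterwards. Let $\Pi_R$ be the law of the $n$ end points. It is weakly continuous in $R$, because the drift is Lipschitz in $x$. If the drift $b$ is replaced by $b'$, both of at most linear growth, Girsanov's theorem bounds the relative entropy of the two laws by

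$$\frac n2\,\mathbb E\int_0^1|b-b'|^2(t,X_t)\,dt,\qquad\text{uniformly in }R. \tag{9}$$

**Lemma 2.** *Consider a cavity system with Gibbs average $\langle\cdot\rangle'$ and limiting overlap law $\zeta$. Reinsert the missing pattern $\nu$ with the potential $f$. Then $\beta^{-1}\mathbb E\ln\langle e^{\beta f(x_\nu)}\rangle'\to\Psi(0,0)$. In the new system, the pair formed by the array $R$ of $n$ replicas and the vector $(x_\nu(\sigma^j))_{j\le n}$ converges in law. In the limit, $R$ has the same law as in the cavity system, and the vector has conditional law $\Pi_R$.*

*Proof.* This is the usual cavity computation [12–14], which we recall. The pattern is independent of $\langle\cdot\rangle'$. For fixed configurations, the vector $(x_\nu(\sigma^j))_j$ is asymptotically Gaussian with covariance $R$, uniformly in the configurations. The weight $e^{\beta f}$ is bounded below and has uniformly bounded moments. Approximating the logarithm and the negative powers of $\langle e^{\beta f}\rangle'$ by polynomials, we see that all the limits in question are continuous functionals of the law of the limiting array.

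Suppose first that $\zeta$ has finitely many atoms. Together with $0$ and $1$ they form a partition $(t_i)$ of $[0,1]$, and the Gaussian field is a sum of independent increments along the edges of the cascade. The Bolthausen–Sznitman invariance ([13], [11, Chapter 4]) describes the effect of tilting by $e^{\beta f}$, normalizing and relabelling. The weights retain their law. Independently of them, the field becomes a tree-indexed Markov chain, whose kernel from $t_i$ to $t_{i+1}$ is the Gaussian kernel multiplied by

$$\exp\{\gamma(t_i)[\Psi(t_{i+1},x')-\Psi(t_i,x)]\}.$$

This is the transition kernel of (6). The same recursion gives $\Psi(0,0)$ for the logarithm.

A general $\zeta$ is a weak limit of finitely supported measures. By (7), the corresponding functions $\Psi$ converge uniformly and are uniformly semiconvex, so their $x$-derivatives converge. The claim follows from (9) and the continuity of $\Pi_R$. ∎

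The actual potentials are $f=F$ for $\nu_1$ and $f=F+\tau\phi$ for $\nu_2$. They are neither smooth nor Lipschitz. Let $f_k$ be the convolution of $f-\frac12(|x|-k)_+^2$ with an even mollifier of radius $k^{-2}$, and let $\Psi_k$, $X^k$ be given by (6). For large $k$ we have $|f_k'(x)|\le|x|+2\eta$. For $\nu_1$ the function $f_k$ is even and convex.

Replacing $f$ by $f_k$ for the single pattern $\nu$ changes the Gibbs measure in total variation by at most

$$\langle1_{|x_\nu|>k}\rangle+O(\beta/k). \tag{10}$$

The expectation of (10) tends to zero as $k\to\infty$, uniformly in $N$. Hence both cavity systems have the same $\zeta$, namely that of the full system, and

$$\lim_N\mathbb E\langle\phi(x_{\nu_2})\rangle=\lim_k\mathbb E\,\phi(X_1^k). \tag{11}$$

**Lemma 3.** *We have $\chi(0)<1$, and $D=(1-\chi(0))^{-1}\le e^{C(\alpha)+\eta^2}$. For both patterns and large $k$,*

$$|\partial_x\Psi_k(t,x)|\le\mathbb E\big[\,|M_1|\ \big|\ X^k_t=x\big]\le D\big(|x|+2\eta+\sqrt{1-t}\big). \tag{12}$$

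*Proof.* For $\nu_1$, Jensen's inequality gives $\ln\langle e^{\beta F}\rangle'\le\beta\langle F\rangle$. So $\limsup_k\Psi_k(0,0)\le C(\alpha)$ by Lemma 2. Let $0<\lambda\le1$ with $\lambda\chi(0)<1$. In (7) choose $v_t=\lambda\int_0^t(1-\lambda\chi(s))^{-1}dB_s$, let $k\to\infty$, and use $F(x)\ge(\lambda x^2-\eta^2)/2$. Since $\chi(s)\ge(1-s)\chi(0)$, this yields

$$2C(\alpha)+\eta^2\ge\int_0^1\frac{\lambda\,ds}{1-\lambda\chi(s)}\ge\frac1{\chi(0)}\ln\frac1{1-\lambda\chi(0)} ,$$

where we have assumed $\chi(0)>0$, the other case being trivial. If $\chi(0)\ge1$, the right-hand side diverges as $\lambda\uparrow1/\chi(0)$. Thus $\chi(0)<1$, and $\lambda=1$ gives the bound on $D$.

Next start the diffusion at $(t,x)$. Since $M$ is a bounded martingale with $M_1=f_k'(X^k_1)$,

$$\mathbb E|X^k_1-x|\le\sqrt{1-t}+\chi(t)\,\mathbb E|M_1|,\qquad\mathbb E|M_1|\le|x|+2\eta+\mathbb E|X^k_1-x| . \tag{13}$$

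Solving for $\mathbb E|M_1|$ gives (12). ∎

For $\nu_1$ we can now remove the truncation. By (7) the convex functions $\Psi_k$ increase with $k$ up to an error $o(1)$, and they are locally bounded because $\chi(0)<1$. They converge to a function $\Psi\ge F$ that is even and convex in $x$. Their derivatives converge almost everywhere and obey (12).

From now on $X$ and $\Pi_R$ refer to the limiting drift $\gamma\Psi_x$. By (9), the truncated laws converge to $\Pi_R$ in total variation, uniformly in $R$. So $\Pi_R$ is still continuous in $R$. By (10), it describes the pattern $\nu_1$ in the full system as in Lemma 2. Moments converge too, from any starting point, since the drifts have uniformly linear growth.

### 3.3. Density estimates

Let $r_q$ be the density of $X_q^k$ with respect to the Gaussian law of $B_q$. Put

$$A=\frac12\int_0^1\frac{\gamma(t)}{\sqrt{1-t}}\,dt .$$

**Lemma 4.** *For both patterns, large $k$, $1/2\le q\le1$ and $|x|\le L$,*

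$$\ln r_q(x)\ge-C(L,D)\int_0^q\Big(\frac{\Gamma(t)}{\sqrt{q-t}}+\Gamma(t)^2\Big)dt,\qquad\Gamma(t)=\gamma(t)\big(|x|+\eta+\sqrt{1-t}\big), \tag{14}$$

$$|\ln r_1(x)|\le C(L,D,\eta)\,(A+A^2). \tag{15}$$

*Proof.* By Girsanov's theorem, $r_q(x)=\mathbb E[e^{Y}\mid B_q=x]$, where

$$Y=\int_0^q\gamma\,\partial_x\Psi_k\,dB-\frac12\int_0^q\gamma^2(\partial_x\Psi_k)^2dt=\int_{[0,q)}\big[\Psi_k(q,B_q)-\Psi_k(t,B_t)\big]\,d\gamma(t).$$

The second form follows from (6) and an integration by parts, with $d\gamma=\beta\,d\zeta$.

Under the conditioning, $B$ is a Brownian bridge with drift $(x-B_t)/(q-t)$. It satisfies $\|x-B_t\|_2\le(2L+1)\sqrt{q-t}$, and (12) gives $\|\gamma\,\partial_x\Psi_k(t,B_t)\|_2\le2D\,\Gamma(t)$. The inequalities of Jensen and Cauchy–Schwarz, applied to the first form of $Y$, prove (14). Since $\gamma(t)\sqrt{1-t}\le A$, we have $\int_0^1\gamma^2\le2A^2$. This gives the lower bound in (15).

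For the upper bound, note that $f_k$ is the sum of a convex function and an $\eta$-Lipschitz function. Hence $f_k(x')\ge f_k(x)-(L+2\eta)|x'-x|$ for all $x'$. Taking $v=0$ in (7), we obtain from the second form of $Y$

$$Y\le(L+2\eta)\int_{[0,1)}\Big(1+\frac{|x-B_t|}{\sqrt{1-t}}\Big)\sqrt{1-t}\;d\gamma(t).$$

The measure $\sqrt{1-t}\,d\gamma(t)$ has mass $A$. By Jensen's inequality, $r_1(x)\le\int e^{(L+2\eta)A(1+L+|s|)}\,d\mathcal N(s)\le e^{C(A+A^2)}$. ∎

### 3.4. An entropy inequality

For $q<1$ put $u=1-q$ and

$$z(x)=\frac{\mathrm{Var}(X_1\mid X_q=x)}{u}-1,\qquad J(z)=\tfrac12\big[z-\ln(1+z)\big].$$

Thus $z$ measures how much the fluctuations of $x_\mu$ are enhanced inside a cluster of states with overlap $q$. A small cluster contains few configurations, and this limits the enhancement. Let $h$ denote the binary entropy function.

**Lemma 5.** *For every $q<1$ in the support of $\zeta$,*

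$$\frac\alpha2\,\mathbb E\,J(z(X_q))\le h(u/2)\le u\Lambda(u). \tag{16}$$

*Proof.* Fix $n\ge2$ and $K>0$. For $(x^1,\dots,x^n)\in\mathbb R^n$ with mean $\bar x$, define

$$\hat v=\frac1{(n-1)u}\sum_{j=1}^n(x^j-\bar x)^2,\qquad g=(n-1)\min\{J(\hat v-1),K\}.$$

The function $g$ is bounded and continuous. For standard Gaussian variables $x^j$ with mutual covariance $q$, the variable $(n-1)\hat v$ is chi-squared with $n-1$ degrees of freedom. Chernoff's bound then gives $\mathbb P(g\ge s)\le2e^{-s}$, so $\mathbb Ee^g\le1+2nK$.

Let $\mathcal A$ be the set of $n$-tuples of configurations with $|R_{jl}-q|<\epsilon$ for all $j\ne l$. Write $g_\mu=g(x_\mu(\sigma^1),\dots,x_\mu(\sigma^n))$. For a fixed tuple the $g_\mu$ are independent. By the central limit theorem, $\mathbb Ee^{g_\mu}\le2+2nK$ uniformly on $\mathcal A$, once $\epsilon$ is small and $N$ is large.

Choosing $\sigma^1$ first and the other configurations near it, we find

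$$\ln|\mathcal A|\le N[\ln2+(n-1)h_\epsilon],\qquad h_\epsilon=h\big(\min\{u+\epsilon,1\}/2\big).$$

By Markov's inequality and a union bound, with high probability every tuple in $\mathcal A$ satisfies

$$\frac1{|P_1|}\sum_{\mu\in P_1}g_\mu\le\ln(2+2nK)+\frac2\alpha\big[\ln2+(n-1)h_\epsilon\big]+1. \tag{17}$$

The event $\mathcal A$ has positive probability under the limiting array. Indeed, let $\omega=\zeta((q-\epsilon,q+\epsilon))>0$, and suppose that the first $m$ replicas satisfy the condition. By (5), each of the $m$ overlaps with the next replica violates it with probability $(1-\omega)/m$. So the event has probability at least $\omega^{n-1}$.

Multiply (17) by a continuous non-negative function of $R$ that is positive exactly when all $|R_{jl}-q|<\epsilon$. Take $\mathbb E\langle\cdot\rangle$, use exchangeability in $P_1$, and let $N\to\infty$. It follows that an average of $\int g\,d\Pi_R$ over such arrays $R$ is bounded by the right-hand side of (17). Now let $\epsilon\to0$. By continuity we obtain, for the array whose off-diagonal entries all equal $q$,

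$$\int\min\{J(\hat v-1),K\}\,d\Pi_R\le\frac2\alpha h(u/2)+\frac{\ln(2+2nK)+2\alpha^{-1}\ln2+1}{n-1}.$$

Under this law the $n$ end points are independent and identically distributed given $X_q$. Hence $\hat v-1\to z(X_q)$ as $n\to\infty$. Letting $n\to\infty$ and then $K\to\infty$ proves the first inequality. The second follows from $h(d)\le d\ln(e/d)$. ∎

The limit $n\to\infty$ removes the entropy $N\ln2$ of the first replica. This is what makes (16) useful for arbitrarily small $u$.

### 3.5. Bounds on the order parameter

We next show that the convexity of $F$ forces an enhancement proportional to $\chi(q)$.

**Lemma 6.** *For all $q<1$ and all $x$,*

$$z(x)\ge\chi(q)\,\mathbb P(|X_1|>\eta\mid X_q=x). \tag{18}$$

*If $\sqrt u\le\eta$ and $\chi(q)\le1/4$, then with $\ell=8\sqrt u+4\eta\chi(q)$,*

$$\int_{\eta-\ell}^{\eta+\ell}z(x)\,dx\ge\tfrac12\,\eta\,\chi(q). \tag{19}$$

*Proof.* Consider first $X^k$ for the pattern $\nu_1$, started at $(q,x)$. By (8), $d(X^k+\chi M)=(1+\chi S)\,dB$, and $\chi(1)=0$. Therefore

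$$\mathrm{Var}\,X^k_1-u=\int_q^1\big(2\chi\,\mathbb ES_t+\chi^2\,\mathbb ES_t^2\big)\,dt .$$

Using (8), $S_t\ge0$ and $(1-t)\gamma\le\chi$, we also have

$$-\frac d{dt}\big[(1-t)\chi\,\mathbb ES_t\big]=\big[\chi+(1-t)\gamma\big]\mathbb ES_t+(1-t)\gamma\chi\,\mathbb ES_t^2\le2\chi\,\mathbb ES_t+\chi^2\,\mathbb ES_t^2 .$$

Integration from $q$ to $1$ gives

$$\frac{\mathrm{Var}\,X_1^k}{u}-1\ge\chi(q)\,\partial_x^2\Psi_k(q,x). \tag{20}$$

By (8), $\partial_x^2\Psi_k(q,x)\ge\mathbb Ef_k''(X_1^k)$. Moreover $f_k''\ge0$ everywhere, and $f_k''=1$ for $\eta+k^{-2}<|x|<k-k^{-2}$. Letting $k\to\infty$ proves (18).

To prove (19), we may assume $\chi(q)>0$. Integrate (20) over $x$, bound the slopes of $\Psi_k$ at $\eta\pm\ell$ by chords, and let $k\to\infty$. Since $\Psi\ge F\ge0$ and $F(\eta+\ell)\ge\eta\ell$,

$$\int_{\eta-\ell}^{\eta+\ell}z\,dx\ge\chi(q)\,\frac{\Psi(q,\eta+\ell)+\Psi(q,\eta-\ell)-2\Psi(q,\eta)}{\ell}\ge\chi(q)\Big(\eta-\frac{2\Psi(q,\eta)}\ell\Big).$$

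It remains to bound $\Psi(q,\eta)$ by means of (7). Put $W=B_1-B_q$ and $V=\int_q^1\gamma v\,ds$. The cost of the control is at least $V^2/(2\chi(q))$, while

$$F(\eta+W+V)\le\eta|W|+W^2+\eta|V|+V^2 .$$

As $\chi(q)\le1/4$, we have $\eta|V|+V^2-V^2/(2\chi(q))\le\eta^2\chi(q)$. Hence $\Psi(q,\eta)\le\eta\sqrt u+u+\eta^2\chi(q)\le\eta\ell/4$, and (19) follows. ∎

Combining Lemmas 5 and 6 gives two bounds on $\gamma$. The first comes from the quadratic part of $F$ and the second from its kink.

**Lemma 7.** *(a) Let $\pi_\eta=\mathcal N((\eta,\infty))$. For all $t<1$,*

$$\gamma(t)\le G_0(1-t),\qquad G_0(u)=\frac4{\pi_\eta}\sqrt{\frac{\Lambda(u)}{\alpha u}} . \tag{21}$$

*In particular, $\chi(1-u)\le C\pi_\eta^{-1}\sqrt{u\Lambda(u)/\alpha}$ with an absolute constant $C$.*

*(b) Let $q=1-u<1$ be in the support of $\zeta$, and let $X_q$ have Lebesgue density at least $\kappa$ on $[0,2\eta]$. Suppose that*

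$$\sqrt u\le\eta/16,\qquad\chi(q)\le1/8,\qquad384\sqrt u\,\Lambda(u)\le\alpha\kappa . \tag{22}$$

*Then*

$$\gamma(q)<G_1(u),\qquad G_1(u)=\frac{40}{\eta}\sqrt{\frac{\Lambda(u)}{\alpha\kappa}}\;u^{-1/4}. \tag{23}$$

*Proof.* On $[0,\infty)$ the function $J$ is increasing and convex, and $J(z)\ge z^2/6$ for $z\le1/2$. Note that $z(x)\ge0$ by (18).

(a) The drift of $X$ points away from the origin. By Tanaka's formula, $|X_1|\ge\int_0^1\mathrm{sgn}(X_t)\,dB_t$, so $\mathbb P(|X_1|>\eta)\ge\pi_\eta$. For $q<1$ in the support of $\zeta$, Jensen's inequality, (16) and (18) give $\pi_\eta^2\chi(q)^2\le12u\Lambda(u)/\alpha$. Thus $\gamma(q)\le\chi(q)/u\le G_0(u)$.

For general $t$, either $\gamma(t)=0$, or $\gamma(t)=\gamma(q)$ with $q$ the largest support point in $[0,t]$. Since $G_0$ is decreasing, (21) follows. Integration gives the bound on $\chi$.

(b) Put $w=\eta\chi(q)$, so that $\ell=4(2\sqrt u+w)\le\eta$. By (16), Jensen's inequality on $[\eta-\ell,\eta+\ell]$, and (19),

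$$\frac{2u\Lambda(u)}\alpha\ge2\ell\kappa\,J\Big(\frac w{4\ell}\Big)\ge\frac{\kappa w^2}{192\,(2\sqrt u+w)} .$$

With the last condition in (22), this implies $w^2\le\sqrt u\,(2\sqrt u+w)$, so $w\le2\sqrt u$. Inserting this in the denominator gives $w^2\le1536\,u^{3/2}\Lambda(u)/(\alpha\kappa)$. Finally, $\gamma(q)\le w/(\eta u)$ and $1536<40^2$. ∎

## 4. Zero-temperature results

By Lemma 1 and (11), a bound on the law of $X_1^k$ that is uniform in $k$, $\beta$, $\tau$ and the regular sequence passes to $\rho_\sigma$. One only has to approximate the indicator of an interval by smooth functions $\phi$. The arbitrarily small error in Lemma 1 is absorbed in the constants.

### 4.1. Absence of a gap

We prove Theorem 1. Constants here depend on $\alpha$, $\eta$ and $L$. Let $I'$ and $I''$ be the intervals concentric with $I$ of lengths $|I|/2$ and $|I|/4$. Put $u=c_1|I|^3$ and $q=1-u$, where $c_1>0$ is a small constant. By (12), (13) and Lemma 7(a), for $x\in I''$,

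$$\mathbb E\big[\,|X_1^k-x|\ \big|\ X_q^k=x\big]\le C\sqrt{u\Lambda(u)}\le|I|/16 .$$

Markov's inequality gives $\mathbb P(X_1^k\in I')\ge\frac12\mathbb P(X_q^k\in I'')$. Furthermore, (21) yields

$$\int_0^q\frac{\gamma(t)}{\sqrt{q-t}}\,dt\le C\Lambda(u)^{3/2},\qquad\int_0^q\gamma(t)^2dt\le C\Lambda(u)^2 .$$

By (14), $X_q^k$ has density at least $e^{-C\Lambda(u)^2}$ on $I''$. Therefore $\mathbb P(X_1^k\in I')\ge\exp(-C\ln^2|I|)$. Taking $1_{I'}\le\phi\le1_I$ completes the proof. ∎

### 4.2. Positivity of the density

We prove Theorem 2. Lemma 4 turns a bound on $\gamma$ before time $q$ into a lower bound on the density of $X_q$. Lemma 7(b) turns that lower bound into a bound on $\gamma(q)$. The following argument combines the two.

Fix $\kappa>0$ and $0<u_1\le1/2$. Let $G\ge0$ be a non-increasing function on $(0,1]$ with these properties:

- (i) $G\ge G_1$ on $(0,u_1]$, and $\gamma(t)\le G(1-t)$ whenever $1-t>u_1$;
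- (ii) the conditions (22) hold for all $u\le u_1$;
- (iii) if $1-u_1\le q<1$ and $\gamma(t)\le G(1-t)$ for all $t<q$, then $X_q$ has density at least $\kappa$ on $[0,2\eta]$.

We claim that then

$$\gamma(t)\le G(1-t)\qquad\text{for all }t<1. \tag{24}$$

Otherwise let $q$ be the infimum of the times at which (24) fails. By (i), $1-q\le u_1$. The function $t\mapsto G(1-t)$ is non-decreasing, so $\gamma$ cannot be constant in a neighbourhood of $q$. Hence $q$ belongs to the support of $\zeta$. By (ii), (iii) and Lemma 7(b), $\gamma(q)<G(1-q)$. Right-continuity of $\gamma$ extends (24) beyond $q$, which is a contradiction.

To check (iii) we use (14), whose lower bound passes from $X^k$ to $X$, together with $G(1-t)\le G(q-t)$.

*Part (a).* Constants here depend only on $\eta$, except in the final use of (15). Any two configurations in $\mathcal C$ have overlap at least $1-4\delta$, so $\gamma(t)=0$ for $t<1-4\delta$. Lemma 7(a) gives $\chi(0)\le C\delta^{1/4}\varepsilon$. For small $c_\eta$ this is at most $1/8$, and so $D\le2$.

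Let $\kappa$ be half the minimum of the density of $B_q$ over $1/2\le q\le1$ and $0\le x\le2\eta$. Take $u_1=4\delta$ and $G=G_11_{(0,u_1]}$. Then (i) holds. For $u\le u_1$ we have $\sqrt u\,\Lambda(u)\le2\alpha\varepsilon^2$, so (ii) holds for small $c_\eta$. Moreover,

$$\int_0^1\frac{G(s)}{\sqrt s}\,ds\le C\varepsilon,\qquad\int_0^1G(s)^2ds\le C\varepsilon^2 .$$

Under the assumption in (iii), the bound (14) therefore gives $r_q\ge1/2$ on $[0,2\eta]$ when $c_\eta$ is small. This proves (iii). Now (24) gives $A\le C\varepsilon$, and (15) gives (3).

*Part (b).* Let $\eta\le1$. Then $D\le C$ and $G_0(u)\le C\sqrt{\Lambda(u)/u}$, with constants depending only on $\alpha$. Take $u_1=\eta^3$ and

$$G(u)=G_0(u)\quad(u>u_1),\qquad G(u)=\max\{G_0(u_1),G_1(u)\}\quad(u\le u_1).$$

Property (i) follows from (21). For any fixed $\kappa$, property (ii) holds when $\eta$ is small.

Under the assumption in (iii), for $0\le x\le2\eta$ and $s=q-t$, we have

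$$\Gamma(t)\le3\eta\,G(s)+C\sqrt{\Lambda(s)},$$

where (21) was used for the second term. This term contributes at most a constant $C(\alpha)$ to (14), independently of $\kappa$ and $\eta$. For the first term,

$$\int_0^1\Big(\frac{\eta G(s)}{\sqrt s}+\eta^2G(s)^2\Big)ds\le C\Big(\eta\Lambda(u_1)^{3/2}+\eta^2\Lambda(u_1)^2+\frac{u_1^{1/4}\Lambda(u_1)^{1/2}}{\sqrt\kappa}+\frac{u_1^{1/2}\Lambda(u_1)}\kappa\Big).$$

At fixed $\kappa$ this tends to zero with $\eta$. We can thus choose first $\kappa=\kappa(\alpha)$ and then $\eta_0(\alpha)$ so that (iii) holds. Now (24) gives $A\le C(\alpha,\eta)$, and (15) completes the proof. ∎

### 4.3. Retrieval states

We prove Theorem 3. Part (a) adapts Newman's energy-barrier argument [19].

Let $\sigma$ be at Hamming distance $dN>0$ from $\xi^1$. For a function $g$ with $|g'(x)|\le|x|$, put $\Delta_\mu(g)=g(x_\mu(\sigma))-g(x_\mu(\xi^1))$. For $\mu\ge2$ these variables are independent and centred. Each is bounded in modulus by the product of $\max\{|x_\mu(\sigma)|,|x_\mu(\xi^1)|\}$ and $|x_\mu(\sigma)-x_\mu(\xi^1)|$. The two factors are sub-Gaussian on the scales $1$ and $\sqrt d$. Hence there is an absolute constant $c_0>0$ such that

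$$\mathbb E\exp\big(2c_0|\Delta_\mu(g)|/\sqrt d\big)\le2 . \tag{25}$$

*Part (a).* Bernstein's inequality gives, with an absolute constant $c_2>0$,

$$\mathbb P\Big(\sum_{\mu\ge2}\Delta_\mu(F)\ge dN/2\Big)\le\exp\big(-c_2N\min\{d/\alpha,\sqrt d\}\big).$$

There are at most $e^{Nd\Lambda(d)}$ configurations at distance $dN$. Choose $a$ and $d_0\le1/4$ small, and let $\alpha\le a$. A union bound then excludes these events, with high probability, for all $e^{-a/\alpha}\le d\le d_0$.

The condensed pattern contributes $2d(1-d)N$ to $H(\sigma)-H(\xi^1)$. Thus $H(\sigma)\ge H(\xi^1)+dN$ throughout this range. All near-ground states therefore lie in the ball of radius $e^{-a/\alpha}N$, and they are near-ground states of that ball. For small $\alpha$ this ball lies strictly inside $\mathcal C$, so the ground states are local minima. Theorem 2(a) applies because $\varepsilon\to0$ as $\alpha\to0$.

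*Part (b).* Take $F'(x)=x1_{|x|>\eta}$ and put

$$b_i=\frac1{\sqrt N}\sum_{\mu\ge2}F'(x_\mu(\xi^1))\,\xi_i^\mu,\qquad r=\int_{|x|>\eta}x^2\,d\mathcal N .$$

Given $x_\mu(\xi^1)=x$, the mean of $\xi_i^\mu$ is $x/\sqrt N$, and the mean of $\xi_i^\mu\xi_j^\mu$ is $(x^2-1)/(N-1)$ for $i\ne j$. By the central limit theorem, $b_i$ and $b_j$ converge to independent Gaussians whose mean and variance both equal $\alpha r$. By Chebyshev's inequality, there is $\theta_1\in(0,d_0)$ such that with high probability at least $\theta_1N$ sites have $b_i<-2$.

Flip $\lfloor\theta_1N\rfloor$ of these sites. By convexity, $\sum_{\mu\ge2}F(x_\mu)$ increases by at least $4$ per flipped site, while the condensed term decreases by at most $2$ per flipped site. Consequently, every near-ground state satisfies

$$\sum_{\mu\ge2}\Delta_\mu(F)\ge2d(1-d)N+2\theta_1N-o(N). \tag{26}$$

We must exclude that this excess is carried by a few large overlaps. For $g=(F-K)_+$, the variable $\Delta_\mu(g)$ vanishes outside an event of probability at most $1/K$. By (25) and the Cauchy–Schwarz inequality, $\mathbb E\exp(c_0\Delta_\mu(g)/\sqrt d)\le1+\sqrt{2/K}$. A union bound shows that with high probability, for all $\sigma\in\mathcal C$,

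$$\sum_{\mu\ge2}\Delta_\mu(g)\le\frac{N\sqrt d}{c_0}\Big(d\Lambda(d)+2\alpha\sqrt{2/K}\Big)\le dN+\frac{C\alpha N}{\sqrt K},$$

provided the absolute constant $d_0$ is small enough. Subtracting this from (26), with $K$ large, gives $\sum_{\mu\ge2}\Delta_\mu(\min(F,K))\ge\theta_1N$. Since $\rho_{\xi^1}$ converges weakly to $\mathcal N$ in probability, the claim holds with $\theta=\theta_1/(2\alpha)$. ∎

### 4.4. Comparison with the replica approach

The Maxwell construction of [4] amounts to maximizing $F(x)-(x-x_0)^2/(2c)$, where $x_0$ is the cavity value of the overlap. For $0<c<1$ the maximizer never lies in the region (1), whatever the distribution of $x_0$. The same maximization is the innermost step of the zero-temperature RSB calculation with any finite number of steps, as long as $\beta(1-q_{\max})$ has a limit $c\in(0,1)$. Here $q_{\max}$ is the largest replica overlap. By Theorem 1, none of these solutions gives the correct distribution of the overlaps.

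The proof also shows that $c$ vanishes. Take $\tau=0$ and any regular sequence for the perturbed system (4), at a temperature $T=1/\beta\le1/2$. Let $q_{\max}$ be the largest point of the support of $\zeta$. If $q_{\max}<1$, then $\gamma(q_{\max})=\beta$, so (21) implies

$$1-q_{\max}\le C\,T^2\ln(1/T).$$

Under the assumptions of either part of Theorem 2, the bound (24) improves this to

$$1-q_{\max}\le C\,T^4\ln^2(1/T).$$

The constants do not depend on $T$. In the RS solution, by contrast, $1-q$ is of order $T$.

Finally, the gap is closely related to the negative entropy found in [4]. In the RS solution at $\eta=0$ one has $z=c/(1-c)$. Then $\alpha J(z)=\frac\alpha2[\ln(1-c)+c/(1-c)]$, which is minus the entropy $S_0$ in eq. (17) of [4]. The inequality (16) bounds a quantity of this type by the entropy of a ball of configurations, at every level of the hierarchy.

## 5. Concluding remarks

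The non-condensed overlaps of the SDS-model have been studied in its ground states, and in all states whose energy exceeds the minimum by $o(N)$. For every positive load and threshold, and under any constraint on the condensed overlap, each interval carries a positive fraction of the patterns. The gap of the RS theory is therefore an artefact of that approximation.

For retrieval states at small load, the distribution is non-Gaussian, as argued in [4]. On bounded intervals, however, its density differs from the Gaussian one by a relative amount that is exponentially small in $1/\alpha$, even at the threshold.

The theorems do not determine the critical capacity, and they do not cover fixed points of the dynamics with higher energy. The constants $\alpha_0(\eta)$ and $\eta_0(\alpha)$ have not been optimized. Outside the range of Theorem 2, Theorem 1 excludes a gap but leaves open whether the density vanishes at the threshold.
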